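# Local Computation in Conditional Gaussian Networks without a Strong Root, up to Small Changes in the Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract:** Exact propagation in conditional Gaussian networks uses a junction tree with a strong root, and even approximate propagation is NP-hard on polytrees. This article shows that an ordinary junction tree suffices if, as is usual in numerical analysis, the answer may refer to slightly different parameters.

A deterministic scheme returns the posterior probability of a discrete state, or a posterior mean, within $\delta$ of its exact value in some network whose parameters are within relative distance $\varepsilon$ of those given. That network may depend on the query. Unobserved variables may be deterministic, whereas observed continuous variables must have positive conditional variance. For bounded cliques the time is polynomial in the input length, $1/\varepsilon$, $\log(1/\delta)$, and the logarithm of the reciprocal density of the evidence.

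With $w$ unobserved continuous variables per clique, the exponent of $1/\varepsilon$ is $w+O(1)$. Under the strong exponential time hypothesis it cannot be less than $w-2$.

**Key words:** Backward error, Bayesian networks, CG distributions, computational complexity, discretization, strong junction tree.

## 1 Introduction

Conditional Gaussian (CG) networks combine discrete and continuous variables in a way that permits exact propagation of evidence. Lauritzen and Jensen (1999) gave a scheme which avoids the numerical difficulties of Lauritzen (1992), admits deterministic linear relations, and delivers full local marginals.

Their scheme, like those of Cowell (2005) and Madsen (2006), rests on a strong triangulation. A junction tree with a strong root can be exponentially larger than an ordinary one, and the expense has appeared unavoidable. Lerner and Parr (2001) proved that even on polytrees it is NP-hard to approximate a posterior probability with any fixed absolute error below $1/2$.

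The aim of Lauritzen and Jensen was numerical stability. But a stable method is only expected to give nearly the right answer to nearly the right problem (Higham 2002, Chapter 1). We therefore ask whether a strong root is needed to achieve this much.

The answer is that it is not, provided that the evidence is not extremely improbable and that observed continuous variables have positive conditional variances, however small. On any junction tree with bounded cliques we obtain, in polynomial time, polynomially many digits of a posterior probability or mean for a network within inverse polynomial relative distance of the given one. Under the same provisos, every query which is not abnormally sensitive to the parameters can thus be approximated in polynomial time. The hardness found by Lerner and Parr is confined to ill-conditioned queries. We also determine the power of the distance in the running time up to an additive constant, assuming the strong exponential time hypothesis.

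The scheme discretizes the continuous variables. This is a familiar device (Kozlov and Koller 1997; Neil *et al.* 2007), but we know of no earlier guarantee for it with a cost that is only polylogarithmic in the size of the variances and coefficients. The point here is a rounding rule whose effect equals, to exponential accuracy, that of a random change in the regression coefficients.

Several ingredients have precedents. Making rounding errors independent of the signal is the purpose of dither (Gray and Stockham 1993). Our use of Poisson summation follows Micciancio and Regev (2007) and Peikert (2010). Lampis (2014) rounds randomly to a geometric grid in dynamic programming over tree decompositions. Wilkinson (2013) interprets an approximate Bayesian computation as an exact one for a model with added error. In combinatorial optimization, exact solutions to perturbed instances are studied by Makarychev and Makarychev (2020), following Bilu and Linial (2012).

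## 2 Mixed Bayesian networks

### 2.1 Specification and evidence

The network has $n\ge2$ nodes $V=\Delta\cup\Gamma$. The discrete variables $I$, indexed by $\Delta$, have only discrete parents. For $v\in\Gamma$,

$$Y_v=\alpha_v(I)+\sum_{u\in\mathrm{pa}(v)\cap\Gamma}\beta_{vu}(I)Y_u+\gamma_v(I)^{1/2}Z_v,$$

where the $Z_v$ are independent standard normal and the parameters depend on $I$ only through the discrete parents of $v$.

The evidence consists of findings on individual discrete variables, with joint indicator $\chi(I)$, and values $y_e$ for the nodes of a set $E\subseteq\Gamma$. We put $U=\Gamma\setminus E$ and make three assumptions throughout.

1. All probabilities, parameters and observed values are integer multiples of $2^{-L}$ of absolute value at most $2^L$, where $L\ge1$.
2. We have $\gamma_e(i)>0$ for all $e\in E$ and all $i$. Variances of nodes in $U$ may vanish.
3. The discrete findings have positive probability.

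Observed parents are absorbed into the intercepts by letting

$$a_v(i)=\alpha_v(i)+\sum_{e\in\mathrm{pa}(v)\cap E}\beta_{ve}(i)y_e .$$

This is a multiple of $2^{-2L}$ with $|a_v(i)|\le n2^{2L}$. Sums over $u$ henceforth run over unobserved continuous parents.

The posterior has the following description. Generate $I$ from its prior, generate $Y_v=a_v+\sum_u\beta_{vu}Y_u+\gamma_v^{1/2}Z_v$ for $v\in U$ in topological order, and attach the weight

$$W=\chi(I)\prod_{e\in E}\varphi\Big(y_e-a_e-\sum_u\beta_{eu}Y_u;\ \gamma_e\Big),\tag{1}$$

where $\varphi(\cdot\,;\gamma)$ is the centred normal density with variance $\gamma$. Note that $W\le2^{nL}$. The weighted law of $(I,Y_U)$ is $fP$, where $f=\mathbb E W$ is the density of the evidence and $P$ is the posterior. We let

$$\Lambda=\max\{0,\log_2(1/f)\}.$$

Suppose that some configuration $i$ of positive probability agrees with the findings and gives $y_E$ the squared Mahalanobis distance $Q$. Its term in $f$ shows that $\Lambda=O(n^2L+Q)$. For evidence produced by the network itself, $Q$ at the true configuration has a $\chi^2$ distribution with $|E|$ degrees of freedom.

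### 2.2 Neighbouring networks

The *neighbourhood* $\mathcal B(\varepsilon)$ consists of the networks obtained by multiplying each of the functions $\alpha_v(\cdot)$, $\beta_{vu}(\cdot)$ and $\gamma_v(\cdot)$, for all continuous nodes and all their continuous parents, by its own constant in $[e^{-\varepsilon},e^{\varepsilon}]$.

The graph, the discrete probabilities and the evidence are unchanged. Zeros remain zeros, so deterministic relations remain deterministic. We write $f_{\mathcal M}$ and $P_{\mathcal M}$ for the density of the evidence and the posterior in a network $\mathcal M$.

### 2.3 The computational task

We are given a junction tree with at most $n$ cliques, in which every family lies in some clique. It need not have a strong root. Let $w$ be the largest number of nodes of $U$ in a clique, and let $K$ be the sum over cliques of the number of configurations of their discrete variables.

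The tolerances $\varepsilon$ and $\delta$ are taken from $\{1/2,1/4,\ldots\}$. We put $s=n+L+\Lambda+\log_2\{1/(\varepsilon\delta)\}$ and write $\|\cdot\|$ for the total variation norm.

**Theorem 1** *Under assumptions 1–3, a deterministic algorithm finds a distribution $\hat P$ of $(I,Y_U)$ with the following property. For some probability measure $\mu$ on $\mathcal B(\varepsilon)$, the mixture $\bar P=\int P_{\mathcal M}\,\mu(d\mathcal M)$ satisfies $\|\hat P-\bar P\|\le\delta$, and the means of each $Y_v$ under $\hat P$ and $\bar P$ differ by at most $\delta$.*

*The algorithm lists the marginal under $\hat P$ of the discrete variables in each clique, and the full marginal of each $Y_v$, $v\in U$. It uses at most*

$$K\,\varepsilon^{-(w+c_0)}\,s^{c_0(w+1)}$$

*bit operations, where $c_0$ is an absolute constant. The value of $\Lambda$ need not be known.*

The proof occupies Sections 3–5. In Section 6 we replace the mixture by a single network, one query at a time.

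**Example 1** Let $I_1,\ldots,I_p$ be a binary Markov chain. Let $I_k$ select the intercept, coefficient and variance in the regression of $Y_k$ on $Y_{k-1}$, and let noisy measurements of some of the $Y_k$ be observed. A strong junction tree has a clique containing all the $I_k$. An ordinary one has $w=2$ and $K=O(p)$. For a switching state space model with a $d$-dimensional state we can take $w=2d$. □

## 3 Rounding and reading

Each continuous variable will be rounded to a point of a geometric grid, and each of its children will read that point with a multiplicative error. We choose the two operations so that the grid is almost invisible in the readings.

### 3.1 Gamma kernels

For a positive integer $M$ let

$$\psi_M(x)=\frac{M^Mx^Me^{-Mx}}{(M-1)!}\quad(x>0),$$

and let $\psi_M(x)=0$ otherwise. If $G$ is gamma distributed with shape and rate $M$, then $\mathbb EG=1$ and $\log G$ has density $t\mapsto\psi_M(e^t)$. This density increases for $t<0$ and decreases for $t>0$. The density of $G$ itself is at most $M$, since $G$ is a sum of exponential variables of rate $M$.

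For $0<t\le1$ we have

$$\Pr(|\log G|>t)\le2e^{-Mt^2/3},\qquad \Pr(|\log G|\le t)\ge t/4.\tag{2}$$

The first inequality is Chernoff's bound together with $e^{\pm t}-1\mp t\ge t^2/3$. For the second, Stirling's formula gives $\psi_M(1)\ge\sqrt M/e$, whence $\psi_M(e^x)\ge\sqrt M/e^2$ for $|x|\le M^{-1/2}$.

**Lemma 1** *Let $M\ge b\ge3$ be integers, and let $h>0$ satisfy $h^2Mb\le1$. Then for all $x>0$,*

$$\Big|\sum_{k\in\mathbb Z}h\,\psi_M(xe^{-kh})-1\Big|\le2^{-b}.$$

*Proof.* The density of $\log G$ is a Schwartz function. By Poisson summation, the left-hand side is at most $\sum_{j\ne0}|\mathbb EG^{\mathrm i\omega_j}|$, where $\omega_j=2\pi j/h$. The product formula for the modulus of the gamma function (Abramowitz and Stegun 1964, 6.1.25) gives

$$|\mathbb EG^{\mathrm i\omega}|^2=\prod_{k\ge0}\Big(1+\frac{\omega^2}{(M+k)^2}\Big)^{-1}\le\Big(1+\frac{\omega^2}{4M^2}\Big)^{-M}.$$

Here $\omega_j^2/(4M^2)\ge\pi^2j^2b/M$, and Bernoulli's inequality gives $(1+\pi^2j^2b/M)^{M/b}\ge1+\pi^2j^2$. Thus the $j$th term is at most $(\pi|j|)^{-b}$. The sum is at most $(\pi^2/3)\pi^{-b}\le2^{-b}$. □

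### 3.2 Rounding to a grid

The scheme has an integer parameter

$$b\ge20\{nL+\log_2(1/\varepsilon)\},\tag{3}$$

to be chosen in Section 5.2. From it we define

$$m=48b/\varepsilon^2,\qquad q=\big\lceil\sqrt{m(n+1)b}\,\big\rceil,\qquad\rho=1+1/q,\qquad h=\log\rho .$$

Then $1/(2q)\le h\le1/q$, so Lemma 1 applies whenever $m\le M\le m(n+1)$. From now on, all variables denoted by $G$, with or without subscripts, are independent and gamma distributed with shape and rate $m$.

The *grid* is $\{0\}\cup\{\pm\rho^k:k\in\mathbb Z\}$. A real number $x$ is *rounded* to the grid point $g$ with weight

$$r(g\,|\,x)=\begin{cases}h\,\psi_m(x/g)&\text{if }g\ne0,\\ 1_{\{x=0\}}&\text{if }g=0.\end{cases}$$

By Lemma 1 the weights sum to within $2^{-b}$ of one. A *reading* of $g$ is a variable $gG$.

### 3.3 Reading a rounded value

**Lemma 2** *For $1\le d\le n$ and real $x$, define measures on $\mathbb R^d$ by*

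$$\lambda_1=\sum_g r(g\,|\,x)\,\mathcal L(gG_1,\ldots,gG_d),\qquad\lambda_2=\mathcal L(xG_1/G_0,\ldots,xG_d/G_0).$$

*Then $(1-2^{-b})\lambda_2\le\lambda_1\le(1+2^{-b})\lambda_2$.*

*Proof.* For $x=0$ the measures coincide, and by symmetry we may assume $x>0$. Put $x_0=x$. With respect to $\prod_{c=1}^d dx_c/x_c$, the two measures have densities $\sum_khF(kh)$ and $\int F(t)\,dt$, where

$$F(t)=\prod_{c=0}^d\psi_m(x_ce^{-t}).$$

As a function of $t$, this is proportional to $\psi_M(\bar xe^{-t})$, where $M=m(d+1)$ and $\bar x$ is the average of $x_0,\ldots,x_d$. The latter function has integral one, so Lemma 1 bounds the ratio of the densities. □

Under $\lambda_2$ the readings are $x$ times factors whose joint law does not depend on $x$. Such factors can be attributed to the regression coefficients.

## 4 The discrete network

### 4.1 Tables

Each $v\in U$ is replaced by a grid variable $g_v$. For a configuration $i$ of the discrete parents and values $g_u$ of the unobserved continuous parents, let

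$$\tilde Y_v=a_v(i)+\sum_u\beta_{vu}(i)\,g_uG_{vu}.$$

The tables of the continuous nodes are

$$\begin{aligned}
T_v(g_v\,|\,i,g_{\mathrm{pa}(v)})&=\mathbb E\,r\big(g_v\,\big|\,\tilde Y_v+\gamma_v(i)^{1/2}Z_v\big),&&v\in U,\\
T_e(i,g_{\mathrm{pa}(e)})&=\mathbb E\,\varphi\big(y_e-\tilde Y_e;\gamma_e(i)\big),&&e\in E.
\end{aligned}$$

To make them finite we number the nodes of $U$ in topological order, put $B=2^{3b}$, and give the $j$th node the state space

$$S_j=\{g\text{ in the grid}:g=0\text{ or }B^{-j}\le|g|\le B^j\}.$$

The largest of these spaces has $N=O(nbq)=O(n^{3/2}b^2/\varepsilon)$ elements.

**Lemma 3** *If $v$ is the $j$th node of $U$ and its parents take values in their state spaces, then $\sum_{g\notin S_j}T_v(g\,|\,i,g_{\mathrm{pa}(v)})\le5\cdot2^{-b}$.*

*Proof.* Let $Y=\tilde Y_v+\gamma_v^{1/2}Z_v$. Since $\mathbb E|Y|\le3n2^{2L}B^{j-1}$, Markov's inequality and (3) give $\Pr(|Y|>B^j/8)\le2^{-b}$.

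For small values there are three cases.

- If some $\beta_{vu}g_u$ is nonzero, its absolute value is at least $2^{-L}B^{1-j}$. Then $Y$ has a density bounded by $m2^LB^{j-1}$.
- If all these products vanish and $\gamma_v>0$, then $Y$ has a density bounded by $2^L$.
- Otherwise $Y=a_v$, which is zero or has absolute value at least $2^{-2L}\ge8B^{-j}$.

In every case $\Pr(0<|Y|<8B^{-j})\le16m2^L/B\le2^{-b}$. As the rounding weights sum to at most 2, the two exceptional events contribute at most $4\cdot2^{-b}$.

The value $Y=0$ contributes nothing. If $8B^{-j}\le|Y|\le B^j/8$, a point $g\notin S_j$ of positive weight has $|\log(Y/g)|>2$. Since $h\le1$ and the density of $\log G$ is monotone on each side of zero, the total weight of such points is at most $\Pr(|\log G|>1)\le2^{-b}$. □

### 4.2 Evaluation of the tables

We use nonnegative dyadic approximations $\hat T_v\le T_v$, with error at most $2^{-b}/N$ in each entry. Each entry can be found in $(b/\varepsilon)^{O(1)}$ bit operations, with an absolute exponent, as follows.

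The entry for $g_v=0$ is one if $a_v$, $\gamma_v$ and all $\beta_{vu}g_u$ vanish, and zero otherwise. For the other entries, note that $\psi_m$ is the density of a gamma variable $H$ with shape $m+1$ and rate $m$. Hence for $g_v\ne0$ the entry is $h|g_v|$ times the density at $a_v$ of

$$g_vH-\sum_u\beta_{vu}g_uG_{vu}-\gamma_v^{1/2}Z_v .$$

Similarly, $T_e$ is the density at $y_e-a_e$ of $\sum_u\beta_{eu}g_uG_{eu}+\gamma_e^{1/2}Z_e$. All coefficients of gamma variables are rationals of length polynomial in $b/\varepsilon$.

If no gamma term is present, we have a normal density. Otherwise the characteristic function of the gamma part is the reciprocal of a polynomial in $\mathrm i\omega$, of degree at most $nm+1$, with known rational roots. Its partial fraction expansion is found exactly in polynomial time. This expresses the required density as a signed combination, with rational coefficients of polynomial length, of densities of variables $cH_k+\gamma^{1/2}Z$. Here $c\ne0$ is rational and $H_k$ has shape $k\le nm+1$ and rate one.

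It remains to evaluate each of these densities to polynomially many digits. If $\gamma=0$ they are elementary. The combination is then continuous, so we may use right limits in every term. If $\gamma>0$ the density at $x$ is

$$\int_0^\infty\frac{t^{k-1}e^{-t}}{(k-1)!}\,\varphi(x-ct;\gamma)\,dt .$$

Choose a rational $\sigma$ with $\gamma\le\sigma^2\le4\gamma$. Restricting the integral to $t\le p$ and $|x-ct|\le p\sigma$ loses at most $2^L(2^ke^{-p/2}+e^{-p^2/2})$, so a polynomially large $p$ suffices. On the remaining interval both exponents are polynomially bounded. The exponentials can therefore be replaced by Taylor polynomials of polynomial degree and integrated exactly.

### 4.3 Propagation

The tables $\hat T_v$, the original discrete tables and the findings form a system of discrete potentials. Each domain is contained in a family of the original network, so the given junction tree can be used, with the nodes of $E$ deleted.

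We propagate without divisions (Shenoy and Shafer 1990) and in exact dyadic arithmetic. The numbers have $O\{n(b+\log N)\}$ digits. This yields the total mass $\hat f$ and all clique marginals. Including the evaluation of the tables, the cost is

$$KN^w(b/\varepsilon)^{O(1)}.\tag{4}$$

Finally, each $g_v$ is given one more reading $X_{*v}=g_vG_{*v}$, which serves as output. Let $\hat\nu$ be the resulting unnormalized law of $(I,X_*)$, and let $\hat P=\hat\nu/\hat f$. The full marginal of $Y_v$ under $\hat P$ is the mixture

$$\sum_g\hat P(g_v=g)\,\mathcal L(gG),$$

and its mean is $\sum_gg\,\hat P(g_v=g)$.

## 5 Accuracy

### 5.1 Comparison with a mixture of networks

For $v\in U$, let $R(v)$ consist of the children of $v$ and the symbol $*$, so that $|R(v)|\le n$. Consider a process which generates $I$ and then treats the nodes of $U$ in order. At $v$ it forms

$$Y_v=a_v+\sum_u\beta_{vu}X_{vu}+\gamma_v^{1/2}Z_v$$

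and produces readings $X_{cv}$, $c\in R(v)$. At the end it attaches the weight (1), with $X_{eu}$ in place of $Y_u$. We compare two versions.

1. The value $Y_v$ is rounded to $g_v$ on the infinite grid, and $X_{cv}=g_vG_{cv}$.
2. There is no rounding, and $X_{cv}=Y_vG_{cv}/G_v$.

Let $\nu_1$ and $\nu_2$ be the corresponding weighted laws of $(I,X_*)$. The versions are compositions of the same nonnegative kernels, except for the steps from $Y_v$ to its readings. Lemma 2 therefore gives

$$(1-2^{-b})^n\nu_2\le\nu_1\le(1+2^{-b})^n\nu_2.$$

In particular, $\nu_1\le2\nu_2$ and

$$\|\nu_1-\nu_2\|\le2n\,2^{nL-b}.\tag{5}$$

In the first version each $G_{cv}$ with $c\ne*$ is used by one node only. Integrating these variables out gives precisely the tables $T_v$. Hence $\hat\nu\le\nu_1$.

Now replace the tables $T_v$ by $\hat T_v$ one at a time, first for $U$ in order and then for $E$. At each replacement the parents are already confined to their state spaces. By Lemma 3 and the accuracy of the entries, a row for a node in $U$ loses mass at most $6\cdot2^{-b}$. An entry for a node in $E$ loses at most $2^{-b}$. All other rows for $U$ have mass at most $1+2^{-b}$, and all entries for $E$ are at most $2^L$. Thus

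$$\|\hat\nu-\nu_1\|\le12n\,2^{nL-b}.\tag{6}$$

In the second version, condition on the collection $\mathbf G$ of gamma variables, of which there are at most $2n^2$. Put $\theta_v=G_{*v}/G_v$ for $v\in U$ and $\theta_e=1$ for $e\in E$. Then $X_{*v}=\theta_vY_v$ and $X_{vu}=X_{*u}G_{vu}/G_{*u}$. Consequently $(I,X_*)$ and its weight are generated as in Section 2.1 by the network $\mathcal M(\mathbf G)$ with parameters

$$\theta_v\alpha_v,\qquad\theta_v^2\gamma_v,\qquad\theta_v\beta_{ve}\quad(e\in E),\qquad\theta_v\frac{G_{vu}}{G_{*u}}\beta_{vu}\quad(u\in U).$$

It follows that

$$\nu_2=\mathbb E\big[f_{\mathcal M(\mathbf G)}P_{\mathcal M(\mathbf G)}\big].$$

Let $\mathcal A$ be the event that all the gamma variables have logarithms in $[-\varepsilon/4,\varepsilon/4]$. On $\mathcal A$ we have $\mathcal M(\mathbf G)\in\mathcal B(\varepsilon)$. Let $\nu_3$ be the last expectation restricted to $\mathcal A$, and let $f_3>0$ be its mass. Then $\bar P=\nu_3/f_3$ is a mixture of the kind required in Theorem 1.

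By (2) and the choice of $m$, the complement of $\mathcal A$ has probability at most $4n^22^{-b}$. Hence $\|\nu_2-\nu_3\|\le4n^22^{nL-b}$. Together with (5), (6) and (3), this gives

$$\|\hat\nu-\nu_3\|\le11n^22^{nL-b}\le\eta,\qquad\text{where }\eta=2^{-b/2}.\tag{7}$$

### 5.2 Normalization

To control the means we need a bound on second moments. In the second version, before weighting, $G_{cu}/G_u$ is independent of $(I,Y_u)$ and has $L^2$ norm at most 2. By induction, the $j$th variable $Y_v$ has $L^2$ norm at most $(4n2^{2L})^j$. Therefore

$$\int x_v^2\,d\nu_2\le J,\qquad\text{where }J=2^{nL+2}(4n2^{2L})^{2n}.$$

The algorithm starts with the least $b$ allowed by (3), and doubles it until the computed mass satisfies

$$\delta\hat f\ge3\sqrt{J\eta}.\tag{8}$$

Suppose that (8) holds. Then $\hat f\ge2\eta$, so $f_3\ge\hat f/2$, and (7) gives

$$\|\hat P-\bar P\|\le2\eta/\hat f\le\delta.$$

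Since $\hat\nu+\nu_3\le3\nu_2$, the Cauchy–Schwarz inequality gives

$$\Big|\int x_v\,d(\hat\nu-\nu_3)\Big|\le\sqrt{3J\eta}.$$

The mean of $Y_v$ under $\bar P$ has absolute value at most $\sqrt{J/f_3}$. The two means therefore differ by at most

$$\frac{\sqrt{3J\eta}+\eta\sqrt{J/f_3}}{\hat f}\le\frac{(\sqrt3+1)\sqrt{J\eta}}{\hat f}\le\delta .$$

The output is thus correct whenever the algorithm stops.

### 5.3 Termination

We need a lower bound for $f_3$ that does not depend on $b$. Suppose that all the gamma variables have logarithms in $[-\tau,\tau]$, where $n\tau\le1/2$. Couple the second version with the original process by using the same $I$ and $Z$.

Each residual in (1) is $y_e-a_e$ minus a sum over at most $2^n$ directed paths. Each path contributes a product of at most $n$ regression coefficients, multiplied by a term $a_u+\gamma_u^{1/2}Z_u$. The readings change such a product by a relative amount of at most $e^{2n\tau}-1\le4n\tau$. The expected absolute change of a residual is therefore at most $4n\tau\cdot2^{n+nL}\cdot2n2^{2L}$.

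The weight (1) has Lipschitz constant at most $2^{nL}$ in each residual. Hence, for an absolute constant $c_1\ge1$,

$$|f_{\mathcal M(\mathbf G)}-f|\le2^{c_1nL}\tau.$$

Take $\tau=\varepsilon\,2^{-\Lambda-1-c_1nL}$. The event considered is then contained in $\mathcal A$, and on it $f_{\mathcal M(\mathbf G)}\ge2^{-\Lambda-1}$. The second inequality in (2) gives

$$f_3\ge2^{-\Lambda-1}(\tau/4)^{2n^2}.$$

As $\hat f\ge f_3-\eta$, condition (8) holds for all $b$ above a threshold which is

$$O\big[n^2\{nL+\Lambda+\log(1/\varepsilon)\}+\log(1/\delta)\big]=O(s^4).$$

Substituting in (4) completes the proof of Theorem 1.

## 6 Single probabilities and means

For one numerical query, the mixture can be replaced by a single network.

**Corollary 1** *Under assumptions 1–3, let $\xi$ be either the posterior probability of an event determined by the discrete variables, or the posterior mean of some $Y_v$. There is a network $\mathcal M\in\mathcal B(\varepsilon)$, depending on $\xi$, such that*

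$$|\xi(\hat P)-\xi(P_{\mathcal M})|\le\delta .$$

*If all conditional variances are positive, the same holds for the probability of any event.*

*Proof.* The neighbourhood is parametrized by a compact box of multipliers. Both $f_{\mathcal M}>0$ and $f_{\mathcal M}\,\xi(P_{\mathcal M})$ are continuous on this box, by dominated convergence in the description of Section 2.1. For general events and positive variances, continuity follows from Scheffé's theorem. The value $\xi(\bar P)$ is an average of a continuous function on a compact connected set, and so it is a value of that function. □

With zero variances, the probability of a general event under $\hat P$ still lies within $\delta$ of the interval spanned by its values over $\mathcal B(\varepsilon)$.

We say that a query has *condition at most $\kappa$* if $|\xi(P_{\mathcal M})-\xi(P)|\le\kappa\varepsilon$ for all $\varepsilon\le1/2$ and all $\mathcal M\in\mathcal B(\varepsilon)$. Taking $\varepsilon$ of order $\delta/\kappa$ gives an approximation for the original network.

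**Corollary 2** *Under assumptions 1–3 and for fixed $w$, let the query be the posterior probability of a discrete state, or a posterior mean. Given a bound $\kappa\ge1$ on its condition, it can be computed with absolute error $\delta$ in time polynomial in $K$, $n$, $L$, $\Lambda$, $\kappa$ and $1/\delta$.*

Only the sensitivity of the final answer enters here. The covariance matrices may be singular, and the true marginals may have exponentially many components.

## 7 Limitations

### 7.1 The size of the neighbourhood

The two tolerances play different roles, since the cost is polynomial in $\log(1/\delta)$ but a power of $1/\varepsilon$. We show that this is necessary.

The strong exponential time hypothesis (Impagliazzo and Paturi 2001) states that there is no $\lambda<1$ such that, for every fixed clause length, satisfiability of formulae with $p$ variables can be decided in time $O(2^{\lambda p})$.

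**Theorem 2** *Fix $w\ge3$ and $\delta=1/4$. Consider algorithms which, for a binary variable $A$ in a network as in Section 2, return a number within $\delta$ of $P_{\mathcal M}(A=1)$ for some $\mathcal M\in\mathcal B(\varepsilon)$.*

*(a) Unless P = NP, none runs in time polynomial in $K$ and $s$.*

*(b) Under the strong exponential time hypothesis, none runs in time $\varepsilon^{-\lambda}$ times a polynomial in $K$ and $s$, for any $\lambda<w-2$.*

*Proof.* Let $d=w-2$. Take a formula with $t\ge2$ clauses and, after padding, $p=d\ell\ge7$ variables, divided into $d$ blocks of length $\ell$.

For each clause $j$ introduce a separate copy of the variables, as fair bits $I_{jak}$ with $1\le a\le d$ and $1\le k\le\ell$. Form the deterministic sums

$$Y_{jak}=Y_{ja,k-1}+2^{k-1}I_{jak},\qquad Y_{ja0}=0.$$

For $j\ge2$, add a node with mean $Y_{ja\ell}-Y_{j-1,a,\ell}$ and variance $\gamma$, and observe it to be zero. Here $\gamma$ is the largest power of two not exceeding $1/\{16(t+4)p\}$.

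A deterministic discrete chain with four states reads the bits in lexicographic order. It records whether, for every $j$, copy $j$ satisfies clause $j$. Let $A$ be a root with $\Pr(A=0)=2^{-2p}$. The discrete finding, on a last node, is that $A=0$ or all these clauses are satisfied.

There is a junction tree in the form of a path, with one clique for each bit and one for $A$. The clique of $I_{jak}$ contains the most recently completed sum of each block, together with $Y_{ja,k-1}$ and $Y_{jak}$. It therefore has at most $d+2=w$ unobserved continuous nodes, and $K=O(tp)$.

Put $\tau=\gamma/(td)$, and let $\varepsilon$ be the largest power of two with $2^{\ell+2}(\ell+1)\varepsilon\le\tau$. Then $1/\varepsilon$ is $2^\ell$ times a factor polynomial in $p$ and $t$. In every $\mathcal M\in\mathcal B(\varepsilon)$, the observed nodes have variances in $[\gamma/2,2\gamma]$. Given the bits, their means differ from the original integer values by at most

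$$2^{\ell+1}(e^{(\ell+1)\varepsilon}-1)\le\tau.$$

Discard the factors which are common to all bit configurations. If all copies agree, the likelihood of the continuous evidence lies in $[1/2,1]$. Otherwise it is at most $e^{-1/(16\gamma)}\le2^{-(t+4)p}$, so all disagreeing configurations together contribute at most $2^{-4p}$.

The weight of $A=0$ consequently lies between $2^{-p-1}$ and $2^{-p+1}$. The weight of $A=1$ is at least $1/4$ if the formula is satisfiable, and at most $2^{-4p}$ if it is not. Throughout the neighbourhood, $P_{\mathcal M}(A=1)$ is thus above $0.9$ in the first case and below $0.1$ in the second.

The weight of $A=0$ also gives $\Lambda\le(t+1)p+1$, so $s$ is polynomial in $p$ and $t$. This proves (a). An algorithm as in (b) would decide satisfiability in time $2^{\lambda p/d}$ times a polynomial, with $\lambda/d<1$. □

### 7.2 Recognizing a well-conditioned query

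The scheme finds a point in the range of a query over the neighbourhood, up to $\delta$. Finding the length of that range is harder.

**Theorem 3** *Fix $\varepsilon$. For networks with $w=2$ and with $K$ and $\Lambda$ polynomial in $n$, it is NP-hard to decide whether the range of $P_{\mathcal M}(A=1)$ over $\mathcal B(\varepsilon)$ has length at most $1/32$ or at least $3/4$.*

*Proof.* Take a formula with $p$ variables and $t$ clauses. We may assume that $t$ is a power of two and that the zero assignment does not satisfy the formula. Let $I_1,\ldots,I_p$ be fair bits, and put

$$Y_0=1,\qquad Y_k=Y_{k-1}+\varepsilon2^{-k}I_k.$$

A node with mean $Y_p$ and variance $\gamma$ is observed to be one. Here $\gamma$ is the largest power of two with $\varepsilon^22^{-2p}/(8\gamma)\ge p+10+\log_2t$.

A discrete variable selects a clause uniformly, and a discrete chain evaluates that clause. Let $\Pr(A=0)=1/(32t)$, and enter the finding that $A=0$ or the selected clause is violated. There is a junction tree with $w=2$ and $K=O(tp)$, and $f\ge2^{-p}/(32t)$.

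Given any assignment which violates a clause, the posterior odds on $A=1$ are at least 31. If the formula is unsatisfiable, the range is therefore contained in $[31/32,1]$.

Now let $x\in[1,1+\varepsilon)$ be the value of $Y_p$ for a particular assignment. Changing the coefficient of $Y_p$ in the observed node to $1/x$ gives a network in $\mathcal B(\varepsilon)$. In this network the chosen assignment has residual zero, and all others have residuals of absolute value at least $\varepsilon2^{-p-1}$. Their total likelihood, relative to that of the chosen one, is at most $1/(1024t)$.

Choosing a satisfying assignment gives $P_{\mathcal M}(A=1)\le1/32$. Choosing the zero assignment gives $P_{\mathcal M}(A=1)\ge8/9$. □

### 7.3 Remaining questions

Theorem 1 gives one mixture of neighbouring networks for all queries, and Corollary 1 gives one network for each query. We have not shown that a single network can serve all queries at once. For the same reason we make no claim like Corollary 1 for variances, since the variance under $\bar P$ includes the spread of the means over the neighbourhood.

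We do not know whether the dependence on $\Lambda$ can be removed. Exact evidence on a deterministic node, which the scheme of Lauritzen and Jensen (1999) accepts, must here be entered through a child with a small positive variance.

Finally, the results concern worst-case complexity. The scheme has not been implemented, and when a strong junction tree of moderate size exists, exact propagation is to be preferred.
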